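# Polynomial-Time Global Convergence of the Interacting Particle Langevin Algorithm for Overparametrised Mixtures in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the interacting particle Langevin algorithm (IPLA) globally maximises the nonconcave marginal likelihood of an overparametrised mixture model in polynomial time. Each component has a Gaussian latent variable, a parameter on a torus of fixed dimension and a log-likelihood with two bounded derivatives. The weights are written as squared norms plus a small floor. With $n$ observations and $m\ge n+1$ components, the expected average log-likelihood of the last iterate comes within $\varepsilon$ of its maximum over all mixing distributions, for any data and any starting point. The cost is polynomial in $n$, $m$, $1/\varepsilon$, the latent dimension, the derivative bounds and the log-Sobolev constant of the latent posteriors, and logarithmic in the norm of the starting point. The same argument covers the classical Gibbs sampler for mixtures, with uniform priors and replicated data. Three lower bounds complement the result. Without noise in the parameter, the algorithm can be trapped for exponentially long. With $n$ components, so can the underlying diffusion. Finally, the accuracy of order $N^{-1/2}$ that we obtain with $N$ particles is, up to a logarithm, the best the diffusion can guarantee in a time polynomial in $N$ of degree independent of $n$.

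## 1. Introduction

Maximum marginal likelihood estimation (MMLE) asks for a maximiser of $k(\theta)=\int e^{-U(\theta,x)}dx$, where $U$ is the negative log-density of a latent variable $x$ and the observed data. The standard method, the EM algorithm [8], is local. Already for Gaussian mixtures it can converge to poor local maxima, and it may do so with high probability from a random start [14].

Kuntz, Lim and Johansen [15] replaced the two steps of EM by gradient steps for $\theta$ and simultaneous Langevin steps for $N$ copies of $x$. Their method is called particle gradient descent (PGD). Akyildiz, Crucinio, Girolami, Johnston and Sabanis [1] added noise of size $N^{-1/2}$ to the update of $\theta$. The resulting algorithm, IPLA, discretises a diffusion whose stationary $\theta$-marginal is proportional to $k^N$, so that $N$ is an inverse temperature. They proved nonasymptotic bounds for strongly convex $U$, and predicted that the added noise would be decisive on nonconvex problems.

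Existing theory does not turn this prediction into an efficient guarantee. The functional inequality of [4] goes beyond convexity, but it forces every stationary point of $k$ to be a global maximiser. General results on Langevin dynamics [13, 21] allow local maxima at a price exponential in the inverse temperature, and hence in the inverse accuracy. We show that this price disappears for mixtures, provided that the model has one component to spare.

**Contributions.** We study smooth mixtures whose component parameter lies on a torus of fixed dimension $d$, in the parametrisation of Section 2.1. We assume no convexity, no separation between components and no model for how the data were generated.

1. With $m\ge n+1$ components, the IPLA recursion reaches the global maximum of the likelihood, to accuracy $\varepsilon$, in polynomial time from every starting point (Theorem 5). The polynomial involves the log-Sobolev constant of the latent posteriors, which is bounded independently of $n$, $m$ and $N$. For random effects models such as logistic regression, polylogarithmically many components suffice (Example 1).

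2. A model with these smoothness properties need not be a mixture. Running IPLA on two copies of it maximises its marginal likelihood at a cost polynomial in $1/\varepsilon$, however deep the local maxima are (Corollary 6).

3. The mixture Gibbs sampler [9], with uniform priors and replicated data as in [10], satisfies a guarantee of the same kind (Theorem 7).

4. The noise matters: on a logistic model that IPLA solves in polynomial time, PGD can stay trapped for exponentially long (Theorem 8). For the continuous-time dynamics, the threshold $n+1$ is sharp, and so is the accuracy $N^{-1/2}$ up to a logarithm (Theorem 9).

The last lower bound also shows that the particle system need not mix on the time scale on which it optimises. Our analysis therefore uses a log-Sobolev inequality with a small additive defect.

Section 2 introduces the model and explains the argument. Section 3 gives the analysis of IPLA, Section 4 treats the Gibbs sampler and Section 5 states the lower bounds. Section 6 discusses related work and Section 7 concludes. Most proofs are in Appendices A–C.

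### 1.1. Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $|\cdot|$ for the Euclidean norm, $\varphi$ for the standard Gaussian density and $\mu(g)=\int g\,d\mu$. Relative entropy is $\mathrm{KL}(\rho|\mu)$, and relative Fisher information is $I(\rho|\mu)=\int|\nabla\log(\rho/\mu)|^2d\rho$. Unless stated otherwise, $C$ is an absolute constant whose value may change from line to line.

## 2. Background and main results

### 2.1. Maximum marginal likelihood estimation for mixtures

A single component with parameter $u\in\mathbb T^d$ gives the $j$-th observation and its latent variable $x_j\in\mathbb R^q$ the joint density $\varphi(x_j)e^{-H_j(u,x_j)}$. The data are fixed and absorbed in $H_1,\dots,H_n$. A parameter in a box $[-R,R]^d$ is covered by writing it as $R\sin u$, coordinatewise. Put
$$f_j(u)=\int\varphi(x)e^{-H_j(u,x)}dx,\qquad \ell(G)=\frac1n\sum_{j=1}^n\log\int f_j\,dG,\qquad \ell^\star=\max_G\ell(G),$$
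where $G$ ranges over all probability measures on $\mathbb T^d$. A maximiser $G^\star$ exists and can be chosen with at most $n$ atoms [17]. The integrals $f_j$ are typically intractable.

Throughout, $N$ is the number of particles and $\beta=nN$. A mixture of $m$ components has parameter $\theta=(s_a,u_a)_{a\le m}$ in $\Theta=(\mathbb R^2\times\mathbb T^d)^m$, of dimension $d_\theta=m(d+2)$. We set
$$w_a=\eta+|s_a|^2,\qquad W=\sum_aw_a,\qquad G_\theta=\frac1W\sum_aw_a\delta_{u_a},$$
where $\eta=1/\beta$ unless stated otherwise. For $x=(x_1,\dots,x_n)$ the potential is
$$U(\theta,x)=nW+\sum_{j=1}^n\Big(\frac{|x_j|^2}2-\log\sum_{a=1}^mw_ae^{-H_j(u_a,x_j)}\Big).\tag{1}$$
The term $nW$ replaces the constraint $W=1$. Taking $s_a$ in the plane makes Lebesgue measure flat in the weights, and the floor $\eta$ makes $\nabla U$ Lipschitz.

Write $F_j=\sum_aw_af_j(u_a)$ and $\operatorname{gap}(\theta)=\ell^\star-\ell(G_\theta)$. Integrating out $x$ gives $k\propto e^{-n\Phi}$, where
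$$\Phi(\theta)=W-1-\frac1n\sum_j\log F_j+\ell^\star=(W-1-\log W)+\operatorname{gap}(\theta).\tag{2}$$
In particular $\Phi\ge\operatorname{gap}\ge0$.

### 2.2. The particle system and its discretisation

IPLA [1], with step size $\gamma$ and independent standard Gaussian vectors $\xi^i_k$, is the recursion
$$\begin{aligned}\theta_{k+1}&=\theta_k-\frac\gamma N\sum_{i=1}^N\nabla_\theta U(\theta_k,X^i_k)+\sqrt{\frac{2\gamma}N}\,\xi^0_{k+1},\\ X^i_{k+1}&=X^i_k-\gamma\nabla_xU(\theta_k,X^i_k)+\sqrt{2\gamma}\,\xi^i_{k+1},\qquad i=1,\dots,N.\end{aligned}\tag{3}$$
It never evaluates $f_j$. Deleting $\xi^0$ gives PGD. By *the diffusion* we mean the stochastic differential equation of which (3) is the Euler scheme, and we write $\boldsymbol\theta_t$ for its parameter component.

### 2.3. The proof strategy and the main result

For $m=n+1$ and $N\ge Cd\log(2nNL)$, Theorem 5 reads
$$\mathbb E[\operatorname{gap}(\theta_k)]\le C\sqrt{\frac{d\log(2nNL)}N}+CMe^{-k\gamma/(2A)}+CqA\Lambda^2\gamma .$$
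Here $L$ bounds the derivatives of the $H_j$, $\Lambda$ is a Lipschitz constant of $\nabla U$, and $M$ measures the initial condition. As in the convex theory of [1], the three terms come from the finite number of particles, the finite running time and the discretisation. The point is that $A$ is polynomial in $N$, $n$ and $L$.

The reason is that three moves improve any suboptimal mixture without appreciably lowering $k^N$ on the way.

- *Empty a component.* The likelihood sees the mixture through $n$ linear functionals. With $n+1$ components, weight can be shifted until one component is almost weightless, with these functionals unchanged.
- *Move it.* An almost weightless component can travel across $\mathbb T^d$ at negligible cost.
- *Refill it.* Since $\ell$ is concave, there is a set of locations, of inverse polynomial volume, where adding weight increases the likelihood.

The gradient need not make the first two moves, but the noise makes them with inverse polynomial probability. We turn this observation into a functional inequality for $k^N$, lift it to the particle system and then to the Euler scheme.

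## 3. Analysis

**A1.** Each $H_j$ is $C^2$, with $|\nabla H_j|\le L$ and $\|\nabla^2H_j\|\le L^2$ for some $L\ge1$.

Under A1 each $\log f_j$ is $L$-Lipschitz. Let $\Delta_f=\max_j(\max\log f_j-\min\log f_j)$, so that $\operatorname{gap}\le\Delta_f\le\pi L\sqrt d$.

**A2.** There is $c\ge1$ such that every posterior $p_{\theta,j}(x)\propto\varphi(x)\sum_aw_ae^{-H_j(u_a,x)}$ satisfies $\mathrm{KL}(\cdot|p_{\theta,j})\le\frac c2I(\cdot|p_{\theta,j})$.

**Remark.** A2 only names a constant. By [3, Theorem 1.4], a density proportional to $\varphi e^{-h}$, with $h$ being $L_x$-Lipschitz, is the image of $\varphi$ under an $\exp(L_x^2/2+2L_x)$-Lipschitz map. Hence A1 implies A2 with $c=\exp(L_x^2+4L_x)$, where $L_x=\max_j\sup|\nabla_xH_j|$. This bound does not involve $n$, $m$ or $N$.

The next assumption provides the spare component.

**A3.** There are functions $\tilde f_1,\dots,\tilde f_n$, spanning a space of dimension less than $m$, such that $|\tilde f_j/f_j-1|\le1/(2\beta)$ on $\mathbb T^d$.

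A3 implies $m\ge2$, and it always holds when $m\ge n+1$. The last assumption relates the number of particles to the accuracy. Put
$$\lambda=\log(2\beta L),\qquad\chi=\min\{n,e^{2\Delta_f}\}.$$

**A4.** $\varepsilon\in(0,1/10]$ and $\beta\ge C_0\lambda\,(\chi d/\varepsilon^2+d_\theta/\varepsilon)$, where $C_0$ is a sufficiently large absolute constant.

For $m=n+1$, A4 holds whenever $\varepsilon\le1/10$ and $N\ge Cd\lambda/\varepsilon^2$. We shall use the quantities
$$\Lambda=4n(\beta+L^2),\qquad Q=\lambda\,(\pi L\sqrt d/\varepsilon)^{d+1},\qquad A=C_1c^2\beta^2N\Lambda^2Q,$$
where $C_1$ is another sufficiently large absolute constant.

**Example 1 (random effects).** Let $q=d$ and $H_j(u,x)=h_j(\vartheta+\sigma x)$, where $\vartheta=R\sin u$ and the $h_j$ have uniformly bounded first and second derivatives. Logistic regression with bounded groups and covariates is of this form. It is the model of the experiments in [1], with a Gaussian mixture in place of the Gaussian prior. Then A1 and A2 hold, and $L$, $c$ and $\chi$ are bounded independently of $n$.

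A change of variables gives
$$f_j(u)=f_j(0)\,e^{-|\vartheta|^2/(2\sigma^2)}\,\mathbb E e^{Y},\qquad Y=\langle X,\vartheta\rangle/\sigma,$$
where $X$ has density proportional to $\varphi(x)e^{-h_j(\sigma x)}$. There is a constant $C'$, depending only on $R$, $\sigma$, $d$ and the Lipschitz bound, with $\mathbb Ee^{2|Y|}\le C'$ and hence $\mathbb Ee^Y\ge1/C'$. Keeping the terms of degree less than $p$ in the series of $e^Y$ therefore causes a relative error of at most $C'^22^{-p}$. The truncations span a space of dimension at most $p^d$, so A3 holds with $m=O(\log^d\beta)$. In particular, for large $n$ one may take $N=1$, $m=O(\log^dn)$ and $\varepsilon=O(\sqrt{\log n/n})$.

### 3.1. The invariant measure

The diffusion leaves invariant the measure $\pi^N\propto\exp(-\sum_iU(\theta,x^i))$ [1]. Its $\theta$-marginal is
$$\mu(d\theta)=Z_\beta^{-1}e^{-\beta\Phi(\theta)}d\theta,\qquad Z_b=\int_\Theta e^{-b\Phi}d\theta .$$
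Given $\theta$, the $x^i_j$ are independent with laws $p_{\theta,j}$. Up to a common factor, the rescaling in the next lemma is that of [1].

**Lemma 1.** *Under A1, $\|\nabla^2U\|\le\Lambda$. In the variable $z=(\sqrt N\theta,x^1,\dots,x^N)$, the recursion (3) is the unadjusted Langevin algorithm for $\Psi(z)=\sum_iU(\theta,x^i)$, and $\|\nabla^2\Psi\|\le\Lambda$.*

*Proof.* See Appendix A.1. ∎

### 3.2. Escape from suboptimal mixtures

The following inequality is the core of the paper.

**Proposition 2 (Escape inequality).** *Suppose that each $\log f_j$ is $L$-Lipschitz with $L\ge1$, that A3 and A4 hold, and that $(2\beta L)^{-4}\le\eta\le1/\beta$. Then every locally Lipschitz $g\in L^2(\mu)$ satisfies*
$$\mu(\Phi g^2)\le12\varepsilon\,\mu(g^2)+C\beta Q\,\mu(|\nabla g|^2).$$

*Proof.* See Appendix A.2. ∎

With $g^2=\rho/\mu$ this becomes $\rho(\Phi)\le12\varepsilon+C\beta Q\,I(\rho|\mu)$. A law that is almost stationary in Fisher information is thus almost globally optimal, even if it is far from $\mu$.

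### 3.3. A defective log-Sobolev inequality

For a density $P$ on $\Theta\times\mathbb R^{\beta q}$, let $I_\theta$ and $I_x$ be the parts of $I(P|\pi^N)$ coming from derivatives in $\theta$ and in the particles. The diffusion dissipates relative entropy at the rate $J(P)=I_\theta/N+I_x$.

**Proposition 3.** *Let A1–A4 hold. Every smooth positive probability density $P$ with finite second moment satisfies*
$$\mathrm{KL}(P|\pi^N)\le13\beta\varepsilon+A\,J(P).\tag{4}$$
*Moreover, every probability measure $P$ satisfies*
$$P(\Phi)\le26\varepsilon+\frac2\beta\,\mathrm{KL}(P|\pi^N).\tag{5}$$

*Proof.* See Appendix A.3. ∎

### 3.4. Discretisation error

Let $P_k$ be the law of the $k$-th iterate of (3). Writing $s_0$ for the $s$-part of $\theta_0$, put
$$M=\mathbb E\Big[|s_0|^2+\frac1\beta\sum_{i}|X_0^i|^2\Big]+L^2d+q\log(1/\gamma).$$
The initial condition may be deterministic.

**Proposition 4.** *Let A1–A4 hold, $M<\infty$ and $\gamma\le1/(6\Lambda)$. Then for all $k\ge1$,*
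$$\beta^{-1}\mathrm{KL}(P_k|\pi^N)\le13\varepsilon+CMe^{-k\gamma/(2A)}+28\,qA\Lambda^2\gamma .$$

*Proof.* See Appendix A.4. ∎

### 3.5. Global error

**Theorem 5.** *Let A1–A4 hold, $M<\infty$ and $\gamma\le1/(6\Lambda)$. Then IPLA for the potential (1) satisfies, for all $k\ge1$,*
$$\mathbb E[\ell^\star-\ell(G_{\theta_k})]\le52\varepsilon+CMe^{-k\gamma/(2A)}+56\,qA\Lambda^2\gamma .$$
*The diffusion started from a law $P_0$ satisfies $\mathbb E[\operatorname{gap}(\boldsymbol\theta_t)]\le52\varepsilon+2\beta^{-1}\mathrm{KL}(P_0|\pi^N)e^{-t/A}$.*

*Proof.* Since $\operatorname{gap}\le\Phi$, the first bound follows from (5) and Proposition 4. Along the diffusion $\frac d{dt}\mathrm{KL}=-J$. By (4) and Grönwall's lemma, the relative entropy at time $t$ is at most $13\beta\varepsilon+e^{-t/A}\mathrm{KL}(P_0|\pi^N)$, and (5) applies again. ∎

The case $n=1$, in which the whole data set is treated as one observation, gives a result about models that are not mixtures.

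**Corollary 6.** *Let $f(u)=\int\varphi(x)e^{-H(u,x)}dx$ be any marginal likelihood on $\mathbb T^d$ with $H$ as in A1. Run IPLA with $n=1$ and $m=2$, and return $\hat u=u_a$ with probability $w_a/W$. For fixed $d$, one obtains $\mathbb Ef(\hat u)\ge(1-\varepsilon)\max f$ with $N$ and $k$ polynomial in $1/\varepsilon$, $L$, $q$, $c$ and $\log M$.*

*Proof.* A3 holds, and $\mathbb Ef(\hat u)/\max f=\mathbb Ee^{-\operatorname{gap}(\theta_k)}\ge1-\mathbb E\operatorname{gap}(\theta_k)$. Apply Theorem 5 with the choices below. ∎

### 3.6. Error bounds

To obtain an expected gap $O(\varepsilon)$, choose $N$ to satisfy A4, $\gamma=\varepsilon/(qA\Lambda^2)$ and $k\ge(2A/\gamma)\log(M/\varepsilon)$. For $m=n+1$ and fixed $d$, this gives the following orders, up to logarithms.

| $N$ | $A$ | $k$ |
|---|---|---|
| $\varepsilon^{-2}$ | $c^2n^6L^{d+5}\varepsilon^{-d-11}$ | $c^4q\,n^{16}L^{2d+14}\varepsilon^{-2d-27}$ |

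Larger $m$ adds a term of order $m/(n\varepsilon)$ to $N$. Each step uses $nmN$ evaluations of an $H_j$ and its gradient. We have not optimised the exponents, and these bounds are not meant as tuning advice. An exponent growing with $d$ is unavoidable, because Corollary 6 includes the global optimisation of an arbitrary smooth function on $\mathbb T^d$ [19].

## 4. Extension to the Gibbs sampler

When the $f_j$ are tractable, one can take the component labels as the latent variables. Replicate each observation $N$ times, and let $j(i)$ be the observation behind item $i\le\beta$. A sweep has two steps.

1. Draw independent labels with $\mathbb P(z_i=a)\propto w_af_{j(i)}(u_a)$. Let $n_a$ be the number of labels equal to $a$.
2. Independently for each $a$, draw $w_a$ from the Gamma law with shape $1+n_a$ and rate $\beta$, and $u_a$ from the density proportional to $\prod_{i:z_i=a}f_{j(i)}$.

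Only the normalised weights affect step 1, and they are Dirichlet$(1+n_1,\dots,1+n_m)$. For $N=1$ this is therefore the sampler of Diebolt and Robert [9] with uniform priors. For general $N$ it is the method of [10] with a fixed number of replicates. There is no floor on the weights.

**Theorem 7.** *Suppose that each $\log f_j$ is $L$-Lipschitz with $L\ge1$, and that A3 and A4 hold. From any starting mixture, the mixing measure $G_k$ after $k\ge C\beta^7L^3Q$ sweeps satisfies $\mathbb E[\ell^\star-\ell(G_k)]\le62\varepsilon$.*

*Proof.* See Appendix B. ∎

The theorem covers Gaussian location mixtures with means in a box, arbitrary data and $m\ge n+1$. In Example 1, it shows that the ordinary posterior sampler ($N=1$) with $O(\log^dn)$ components reaches an expected gap $O(\sqrt{\log n/n})$ after polynomially many sweeps.

## 5. Lower bounds

The first lower bound separates IPLA from PGD.

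**Theorem 8 (The noise is needed).** *For every large $R$ there is a logistic random effects model with $n=3$, $d=q=1$, $L=101R$ and $c=e^5$ with the following property. Let $2\le m\le e^R$, $N\le e^R$ and $\gamma\le1/(6\Lambda)$. There is a nonempty open set of initial conditions from which PGD for the potential (1) satisfies*
$$\mathbb P\big(\operatorname{gap}(\theta_k)\ge R/2\ \text{ for all }k\le e^R\big)\ge1-e^{-R}.$$

*Proof.* See Appendix C.1. ∎

On the same model with $m=4$, and from the same initial conditions, IPLA reaches an expected gap $\varepsilon$ at a cost polynomial in $R/\varepsilon$.

The other two bounds concern the diffusion. In both, $d=q=c=1$, the bound $L$ does not depend on $N$, and the initial law has relative entropy $O(\beta)$. Implicit constants may depend on $n$ and $m$.

**Theorem 9 (Sharpness).**

*(a) For every $n$ there is a model with $m=n$ such that, for large $N$ and a suitable initial law,*
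$$\mathbb P\big(\operatorname{gap}(\boldsymbol\theta_t)\ge1\big)\ge1-O(2^{-\beta/4})\quad\text{for each }t\le2^{\beta/4}.$$

*(b) Let $n\ge2$ and $m\ge n+1$. For every large $N$ there are a model and an initial law such that*
$$\mathbb P\big(\operatorname{gap}(\boldsymbol\theta_t)\ge(4nN)^{-1/2}\big)\ge1-O(1/N)\quad\text{for each }t\le N^{n/2},$$
*although the expected gap under the invariant measure is $O(\log N/N)$.*

*Proof.* See Appendix C.2. ∎

By (a), $n$ components suffice to represent the maximiser but not to find it quickly. By (b), a guarantee of accuracy $o(N^{-1/2})$ cannot hold in a time $N^a$ with $a$ independent of $n$.

## 6. Relation to earlier work

The geometry behind Proposition 2 is classical. The removal of an atom by linear dependence, and the directional derivative that we call $D$, come from Lindsay's theory [17]. Descent paths of a similar kind show that wide one-hidden-layer networks have no spurious valleys [24]. The relocation of a nearly weightless component also appears in [11], for population EM on univariate Gaussian mixtures. For a landscape without barriers, the estimates of [13] give a polynomial whose degree grows with the dimension, here $m(d+2)$. In Theorem 5 the degree depends only on $d$.

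Among global guarantees for optimisation over measures, the closest we know is that of De Castro, Gadat and Marteau [7]. For a least-squares objective they obtain polynomial rates, with an exponent depending on $d$, by adding explicit birth and death steps to particle descent. In our setting the parameter noise of IPLA does this work. Guarantees for deterministic particle methods [6, 16, 26] use many or well spread initial atoms, and the analysis of overparametrised gradient EM in [27] uses a well separated true mixture. When the $f_j$ can be evaluated and $d$ is fixed, convex programming on a grid also takes polynomial time. Our contribution is that general-purpose local samplers do so from any start.

Global bounds for mean-field Langevin dynamics are in general exponential in the inverse temperature [5]. Wang, Mousavi-Hosseini and Chizat [25] showed that, when the weights are also Langevin coordinates, the standard hypotheses of that theory fail unless the regularisation is strong. Proposition 3 gives a polynomial bound for dynamics of this type by allowing a defect. For mixture samplers, exponential lower bounds appear in [22], and polynomial mixing is proved in [18] for a specially designed chain on symmetric two-component mixtures.

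The proof of Proposition 3 uses the two-scale argument of [12], and that of Proposition 4 uses the interpolation method of [23, 2].

## 7. Conclusions

For smooth mixtures with components of fixed dimension, the noise introduced in [1] can turn an exponential running time into a polynomial one. It does so by exploring the flat directions that one spare component creates. Three questions remain open here: the optimal exponents, priors on the weights other than the uniform one, and versions of Theorem 9 for the Euler scheme.

## Appendix A. Proofs of Section 3

We use the following consequences of A4 without comment: $2\le m\le\beta\varepsilon$, $d/\varepsilon\le\beta$, $m/\varepsilon\le\beta$, $\beta\varepsilon\ge8\chi$ and $\lambda\ge1$. Also, any of the absolute multiples of $d_\theta\lambda$ that occur below is at most $\beta\varepsilon/2$.

### A.1. Proof of Lemma 1

Fix $j$, let $\psi_a=\log w_a-H_j(u_a,x_j)$, and let $\alpha_a\propto e^{\psi_a}$ be a probability vector. Since $|\nabla\log w_a|^2\le1/\eta$ and $\|\nabla^2\log w_a\|\le2/\eta$, we have $|\nabla\psi_a|^2\le\beta+L^2$ and $\|\nabla^2\psi_a\|\le2\beta+L^2$. Now
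$$\nabla^2\log\sum_ae^{\psi_a}=\sum_a\alpha_a\nabla^2\psi_a+\operatorname{Cov}_\alpha(\nabla\psi_a),$$
which has norm at most $3\beta+2L^2$. The quadratic terms of $U$ contribute at most $2n$, so $\|\nabla^2U\|\le\Lambda$.

Multiplying the first line of (3) by $\sqrt N$ gives $z_{k+1}=z_k-\gamma\nabla\Psi(z_k)+\sqrt{2\gamma}\,\xi_{k+1}$. For $v=(v^0,\dots,v^N)$ we have $|v^\top\nabla^2\Psi\,v|\le\Lambda\sum_{i\ge1}(|v^0|^2/N+|v^i|^2)=\Lambda|v|^2$. ∎

### A.2. Proof of Proposition 2

By a cutoff argument we may assume that $g$ has compact support. Put
$$\mathcal E(g)=\mu(|\nabla g|^2),\qquad V=(\pi L\sqrt d/\varepsilon)^d,\qquad\delta=e^{-\beta\varepsilon^2/(4\chi)}.$$
Let $t_a=|s_a|^2$, $T=\sum_at_a$, $T_0=1+5\varepsilon$ and $S=\{T\le T_0\}$. In polar coordinates, $ds_a$ is a constant multiple of $dt_a$ times the uniform measure on the angle. Moreover,
$$4t_a(\partial_{t_a}g)^2\le|\nabla_{s_a}g|^2.\tag{6}$$
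In Steps 2–4 the angles are held fixed and integrated at the end.

**Step 1: excess total weight.** Since $t_a\le w_a$,
$$s\cdot\nabla_s\Phi=2\sum_at_a\Big(1-\frac1n\sum_j\frac{f_j(u_a)}{F_j}\Big)\ge2(T-1).$$
Let $\psi=\min\{1,e^{\beta\varepsilon(T-T_0)/2}\}$. Then $\operatorname{div}_s(\psi s)=2m\psi+2T\psi'\le\beta\varepsilon\psi(2+T)$. Integration by parts and Young's inequality give
$$\int g^2\big[\beta\psi\,s\cdot\nabla_s\Phi-\operatorname{div}_s(\psi s)\big]d\mu=2\int g\psi\,s\cdot\nabla_sg\,d\mu\le\beta\varepsilon\int\psi Tg^2d\mu+\frac{\mathcal E(g)}{\beta\varepsilon}.$$
Consequently
$$\int g^2\psi\,\big[(1-\varepsilon)T-1-\varepsilon\big]d\mu\le\frac{\mathcal E(g)}{2\beta^2\varepsilon}.$$
The bracket is at least $\varepsilon T$ for $T\ge T_0$, and it is nonnegative for $T\ge1+3\varepsilon$. For smaller $T$ it is at least $-2$, and there $\psi\le e^{-\beta\varepsilon^2}\le\delta$. Hence
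$$\int_{S^c}Tg^2d\mu\le\mathcal E(g)+\beta\delta\,\mu(g^2).\tag{7}$$

**Step 2: emptying a component.** Define
$$\omega=e^{-\beta\max\{\Phi,11\varepsilon\}}\le e^{-\beta\Phi},\qquad S_a=S\cap\{t_a\le1/\beta\}.$$
Fix $u_1,\dots,u_m$. By A3 there is $v\in\mathbb R^m$ with
$$\sum_a|v_a|=1,\qquad\sum_av_a\ge0,\qquad\sum_av_a\tilde f_j(u_a)=0\ \text{ for all }j.$$
The simplex $\{t\ge0,\ T\le T_0\}$ is a disjoint union of maximal segments $\{t^0+\tau v:0\le\tau\le\tau_1\}$, and $\tau_1\le2T_0\le3$. Each segment has three properties.

(i) Decreasing $\tau$ does not increase $T$. By maximality, $t^0_a=0$ for some $a$. With $\kappa=1/(3\beta)$, the part $\tau\le\kappa\tau_1$ therefore lies in $S_a$.

(ii) Both endpoints have nonnegative coordinates, so $t_b\ge|v_b|\min\{\tau,\tau_1-\tau\}$ for every $b$. By Cauchy–Schwarz and (6),
$$\min\{\tau,\tau_1-\tau\}\,g'(\tau)^2\le\sum_bt_b(\partial_{t_b}g)^2\le|\nabla_sg|^2 .$$

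(iii) The sums $\sum_aw_a\tilde f_j(u_a)$ are constant, so by A3 each $\log F_j$ varies by at most $2/\beta$. Since $W$ is nondecreasing, $\omega(\tau)\le e^2\omega(\sigma)$ whenever $\sigma\le\tau$.

Multiply the inequality
$$g(\tau)^2\le2g(\kappa\tau)^2+2\tau_1\int_{\kappa\tau}^\tau g'(\sigma)^2d\sigma$$
by $\omega(\tau)$ and integrate over $[0,\tau_1]$, using (iii). For given $\sigma$, the set of $\tau\le\tau_1$ with $\kappa\tau\le\sigma\le\tau$ has length at most $\kappa^{-1}\min\{\sigma,\tau_1-\sigma\}$. By (ii),
$$\int_0^{\tau_1}g^2\omega\le C\beta\Big(\int_0^{\kappa\tau_1}g^2\omega+\int_0^{\tau_1}|\nabla_sg|^2\omega\Big).$$
Integrating over the parallel segments, using (i), and then over the remaining variables gives
$$\int_Sg^2\omega\le C\beta\Big(\sum_a\int_{S_a}g^2\omega+\int|\nabla g|^2e^{-\beta\Phi}\Big).\tag{8}$$

**Step 3: moving it.** Fix $a$, and fix all coordinates except $u_a$ at a point of $S_a$. Then $w_a\le2/\beta\le\varepsilon$. Let $W^\circ$, $F_j^\circ$ and $\Phi^\circ$ be the values of $W$, $F_j$ and $\Phi$ with component $a$ deleted. Put
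$$r_j(u)=f_j(u)/F_j^\circ,\qquad D(u)=\frac1n\sum_jr_j(u),\qquad\Gamma=\{u:D(u)\ge1+2\varepsilon\}.$$
These objects depend only on the other components, and
$$\Phi=\Phi^\circ+w_a-\frac1n\sum_j\log\big(1+w_ar_j(u_a)\big).\tag{9}$$
In particular $\Phi^\circ+w_a(1-D(u_a))\le\Phi\le\Phi^\circ+w_a$.

If $\Phi^\circ<9\varepsilon$, then $\Phi\le10\varepsilon$ for every $u_a$, and so $\omega\le e^{-\beta\varepsilon}e^{-\beta\Phi}\le\delta e^{-\beta\Phi}$.

Suppose instead that $\Phi^\circ\ge9\varepsilon$. We have $W^\circ\le T_0+m\eta\le1+6\varepsilon$, so Jensen's inequality gives
$$\max D\ge\int D\,dG^\star\ge\exp\Big(\ell^\star-\frac1n\sum_j\log F_j^\circ\Big)=e^{\Phi^\circ+1-W^\circ}\ge e^{3\varepsilon}.$$
As $\log D$ is $L$-Lipschitz, $\Gamma$ contains a ball of radius $\varepsilon/L$. It therefore occupies at least a fraction $1/V$ of the torus. The Poincaré inequality on $\mathbb T^d$, which has constant 1, then yields
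$$\int_{\mathbb T^d}g^2du_a\le2V\int_\Gamma g^2du_a+3V\int_{\mathbb T^d}|\nabla_{u_a}g|^2du_a .$$
Let $\omega^\circ=e^{-\beta\max\{\Phi^\circ,11\varepsilon\}}$. The bounds following (9) show that $\omega\ge e^{-2}\omega^\circ$ everywhere and $\omega\le e\,\omega^\circ$ outside $\Gamma$. We may thus insert the weight $\omega$ in the last display at the cost of a constant. In both cases we have shown that
$$\int g^2\omega\,du_a\le CV\Big(\int_\Gamma g^2e^{-\beta\Phi}du_a+\int\big(|\nabla_{u_a}g|^2+\delta g^2\big)e^{-\beta\Phi}du_a\Big).\tag{10}$$

**Step 4: refilling it.** Fix the other components and $u_a\in\Gamma$, and let $t=t_a$ vary. We have $r_j\le nD$, and also $W^\circ r_j\in[e^{-\Delta_f},e^{\Delta_f}]$. Hence $r_j\le\chi D$. For $w_a\le\varepsilon/(2\chi)$, equation (9) gives
$$\partial_t\Phi=1-\frac1n\sum_j\frac{r_j}{1+w_ar_j}\le1-\frac1{1/D+\chi w_a}\le1-\frac1{(1+2\varepsilon)^{-1}+\varepsilon/2}\le-\varepsilon .$$
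Let $b=\varepsilon/(4\chi)\ge2/\beta$. For $t\le1/\beta$ this bound holds on all of $[t,t+b]$. There $e^{-\beta\Phi}$ is increasing, and $e^{-\beta\Phi(t)}\le\delta e^{-\beta\Phi(t+b)}$. Multiply
$$g(t)^2\le2g(t+b)^2+2b\int_t^{t+b}g'(\sigma)^2d\sigma$$
by $e^{-\beta\Phi(t)}$ and integrate over $[0,1/\beta]$. For given $\sigma$, the relevant $t$ form a set of length at most $\sigma$. Using (6), we obtain
$$\int_0^{1/\beta}g^2e^{-\beta\Phi}dt\le\int_0^\infty\big(2\delta g^2+|\nabla_{s_a}g|^2\big)e^{-\beta\Phi}dt.\tag{11}$$

**Conclusion.** Integrate (10) over the remaining variables and bound its first term by (11). Sum over $a$ and substitute in (8). Since $\omega=e^{-\beta\Phi}$ where $\Phi>11\varepsilon$,
$$\int_{S\cap\{\Phi>11\varepsilon\}}g^2d\mu\le C\beta V\big(\mathcal E(g)+m\delta\,\mu(g^2)\big).$$
Let $B=C(\lambda+L\sqrt d)$. By (2) and the lower bound on $\eta$, we have $\Phi\le B$ on $S$ and $\Phi\le BT$ outside $S$. Also $BV\le CQ$. Together with (7), this gives
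$$\mu(\Phi g^2)\le(11\varepsilon+C\beta Qm\delta)\,\mu(g^2)+C\beta Q\,\mathcal E(g).$$
Finally $\log(\beta Qm/\varepsilon)\le Cd\lambda$, while $\log(1/\delta)\ge C_0d\lambda/4$ by A4. For large $C_0$, therefore, $C\beta Qm\delta\le\varepsilon$. ∎

### A.3. Proof of Proposition 3

**The marginal.** Let $\rho$ be a density on $\Theta$ with finite second moment, and let $I(\rho)=\int|\nabla\log\rho|^2d\rho$. Along the heat flow, $\int\rho\log\rho$ decreases at rate $I(\rho)$, and $I(\rho)$ is nonincreasing. The heat kernel of $\Theta$ is at most $t^{-d_\theta/2}$ for $t\le1$. Hence
$$\int\rho\log\rho\le tI(\rho)+\frac{d_\theta}2\log\frac1t,\qquad0<t\le1 .$$
The Hessian of $n\Phi$ is a posterior mean of $\nabla_\theta^2U$ minus a covariance, so $\nabla^2(\beta\Phi)\preceq N\Lambda$. Expanding the square and integrating by parts gives $I(\rho)\le I(\rho|\mu)+2N\Lambda d_\theta$. With $t=1/(N\Lambda)$ we get
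$$\int\rho\log\rho\le I(\rho|\mu)+Cd_\theta\lambda\le I(\rho|\mu)+\beta\varepsilon/2.\tag{12}$$
Since $\Phi\ge\max\{0,W/2-1\}$, we also have $\log Z_b\le Cd_\theta\le\beta\varepsilon/2$ for $b\ge1$. Now
$$\mathrm{KL}(\rho|\mu)=\beta\rho(\Phi)+\int\rho\log\rho+\log Z_\beta,\tag{13}$$
so Proposition 2 and (12) give
$$\mathrm{KL}(\rho|\mu)\le13\beta\varepsilon+C\beta^2Q\,I(\rho|\mu).\tag{14}$$

Taking $\rho=\mu$ in (12), (13) and Proposition 2 shows that $-\log Z_\beta\le12.5\,\beta\varepsilon$. The Donsker–Varadhan inequality gives, for every $\rho$,
$$\frac\beta2\,\rho(\Phi)\le\mathrm{KL}(\rho|\mu)+\log\frac{Z_{\beta/2}}{Z_\beta}.\tag{15}$$
Marginalisation does not increase relative entropy, so (5) follows.

**The particles.** Write $P=\rho(d\theta)P_\theta(dx)$ and $\pi^N=\mu(d\theta)\pi_\theta(dx)$, and let $\Sigma=\sum_i\nabla_\theta U(\theta,x^i)$. Then
$$\nabla\log\frac\rho\mu=P_\theta\Big(\nabla_\theta\log\frac P{\pi^N}\Big)-\big(P_\theta(\Sigma)-\pi_\theta(\Sigma)\big).$$
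By Lemma 1, $\Sigma$ is $\Lambda\sqrt N$-Lipschitz in the particles. By tensorisation, $\pi_\theta$ satisfies the inequality in A2. The Otto–Villani theorem [20] then bounds the quadratic Wasserstein distance:
$$\mathcal W_2^2(P_\theta,\pi_\theta)\le2c\,\mathrm{KL}(P_\theta|\pi_\theta)\le c^2I(P_\theta|\pi_\theta).$$
It follows that
$$I(\rho|\mu)\le2I_\theta+2N\Lambda^2c^2I_x\le2N\Lambda^2c^2J(P).$$
The chain rule gives $\mathrm{KL}(P|\pi^N)\le\mathrm{KL}(\rho|\mu)+\frac c2I_x$. Combining these two bounds with (14) proves (4). ∎

### A.4. Proof of Proposition 4

We work in the variable $z$ of Lemma 1. Its dimension is $p=d_\theta+\beta q\le2\beta q$, and in this variable $J$ is the relative Fisher information. For $t\in[k\gamma,(k+1)\gamma]$ let
$$z_t=z_{k\gamma}-(t-k\gamma)\nabla\Psi(z_{k\gamma})+\sqrt2\,(B_t-B_{k\gamma}),\qquad e_t=\nabla\Psi(z_t)-\nabla\Psi(z_{k\gamma}),$$
where $B$ is a Brownian motion. Let $K_t$ and $J_t$ be the relative entropy and relative Fisher information of the law $\bar P_t$ of $z_t$. The Fokker–Planck equation for this interpolation [23] gives
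$$K_t'=-J_t+\mathbb E\Big\langle e_t,\nabla\log\frac{\bar P_t}{\pi^N}(z_t)\Big\rangle\le-\tfrac34J_t+\mathbb E|e_t|^2 .$$
We have $|e_t|\le\Lambda\gamma(|\nabla\Psi(z_t)|+|e_t|)+\sqrt2\Lambda|B_t-B_{k\gamma}|$ and $\Lambda\gamma\le1/6$. Thus
$$\mathbb E|e_t|^2\le3\Lambda^2\gamma^2\,\mathbb E|\nabla\Psi(z_t)|^2+6\Lambda^2\gamma p .$$
Expanding the square in $J_t$ and integrating by parts gives $\mathbb E|\nabla\Psi(z_t)|^2\le J_t+2\Lambda p$. Therefore $\mathbb E|e_t|^2\le J_t/12+7\Lambda^2\gamma p$, and by (4),
$$K_t'\le-\frac{K_t-13\beta\varepsilon}{2A}+14\Lambda^2\gamma\beta q .$$
By Grönwall's lemma it remains to prove that $K_\gamma\le C\beta M$.

By convexity of relative entropy we may take the initial condition to be deterministic. In the original variables, each coordinate of the first iterate is then Gaussian or wrapped Gaussian, with density at most $(N/\gamma)^{1/2}\le1/\gamma$. Hence $\int P_1\log P_1\le2\beta q\log(1/\gamma)$. Next,
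$$-\log\pi^N=\beta\Phi+\log Z_\beta-\sum_{i,j}\log p_{\theta,j}(x^i_j).$$
Here $\Phi\le|s|^2+\log\beta+\pi L\sqrt d$, with $\beta\le1/\gamma$, and $\log Z_\beta\le\beta$. Since $\log(p_{\theta,j}/\varphi)$ is $L$-Lipschitz, $-\log p_{\theta,j}(x)\le|x|^2+2L^2+2q$. Finally, the gradient bounds of Appendix A.1 show that after one step
$$\mathbb E|s_1|^2\le2|s_0|^2+C,\qquad\mathbb E|X^i_{1,j}|^2\le2|X^i_{0,j}|^2+Cq .$$
Adding these estimates gives $K_\gamma\le C\beta M$. ∎

## Appendix B. Proofs of Section 4

**Proof of Theorem 7.** The invariant law of $(w,u)$ is $\mu_0\propto e^{-\beta\Phi}dw\,du$ on $(0,\infty)^m\times\mathbb T^{dm}$. In this proof, $Z_b$ refers to this space. As before $\log Z_b\le\beta\varepsilon/2$ for $b\ge1$, and (13) and (15) hold with $\mu_0$ in place of $\mu$. For $k\ge1$ let $\rho_k$ be the law after $k$ sweeps and $K_k=\mathrm{KL}(\rho_k|\mu_0)$. The sequence $K_k$ is nonincreasing.

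**Bounds that hold after every sweep.** Given the labels, $W$ is Gamma with shape $\beta+m$ and rate $\beta$. So
$$\rho_k(W-1-\log W)\le\rho_k(W+1/W-2)\le m/\beta\le\varepsilon .$$
Each $w_a$ has conditional density at most $\beta$. The logarithm of the conditional density of $u_a$ is $\beta L$-Lipschitz, so this density is at most $e(\beta L\sqrt d)^d$. Hence $\int\rho_k\log\rho_k\le Cd_\theta\lambda\le\beta\varepsilon/2$, and (13) gives
$$K_k\le\beta\rho_k(\Phi)+\beta\varepsilon.\tag{16}$$
In particular $K_1\le C\beta L\sqrt d$. Take $\eta=\varepsilon/(\pi L\sqrt d\,m\beta)$, which is in the range allowed in Proposition 2. Then
$$\rho_k\big(\Phi\,\mathbf 1\{\min_aw_a<\eta\}\big)\le\varepsilon+\Delta_f\,m\beta\eta\le2\varepsilon.\tag{17}$$

**Dissipation.** Let $\zeta$ be the density of the labels drawn in sweep $k+1$ with respect to their stationary law. Let $\nu_\theta$ be the conditional law of the labels given $(w,u)$. Then $h=\rho_{k+1}/\mu_0$ equals $\nu_\theta(\zeta)$. Write $\operatorname{Ent}_\theta=\nu_\theta(\zeta\log(\zeta/h))$. The chain rule and the data processing inequality give
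$$\mu_0(\operatorname{Ent}_\theta)\le K_k-K_{k+1}.$$

On $\{\min_aw_a\ge\eta\}$ substitute $w_a=\eta+|s_a|^2$. Then $\nabla h=\operatorname{Cov}_{\nu_\theta}(\zeta,Y)$ almost everywhere, where
$$Y=\sum_{i\le\beta}\nabla\log\big(w_{z_i}f_{j(i)}(u_{z_i})\big),\qquad|Y|^2\le\beta^2(1/\eta+L^2)\le C\beta^4L^2\sqrt d .$$
Pinsker's inequality for the measures $(\zeta/h)\nu_\theta$ and $\nu_\theta$ gives $|\nabla\sqrt h|^2\le\frac12\sup|Y|^2\operatorname{Ent}_\theta$. The restriction of $\mu_0$ to this region is a multiple of the image of $\mu$. Proposition 2 with $g=\sqrt h$, together with (17), therefore yields
$$\rho_{k+1}(\Phi)\le14\varepsilon+C\beta^5L^2\sqrt d\,Q\,(K_k-K_{k+1}).\tag{18}$$

**Conclusion.** The decrements $K_k-K_{k+1}$ sum to at most $K_1\le C\beta L\sqrt d$. Since $d/\varepsilon\le\beta$, the last term of (18) is at most $\varepsilon$ for some $k<C\beta^7L^3Q$. By (16), the relative entropy is at most $16\beta\varepsilon$ after sweep $k+1$, and hence after every later sweep.

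For the stationary chain, (18) gives $\mu_0(\Phi)\le14\varepsilon$, and then (13) gives $-\log Z_\beta\le14.5\,\beta\varepsilon$. Inequality (15) now bounds the expected gap by $2(16+15)\varepsilon$. ∎

## Appendix C. Proofs of Section 5

### C.1. Proof of Theorem 8

Let $h(r)=2\log\cosh(r/2)$. Up to a constant, this is the negative log-likelihood of one success and one failure in a logistic model. It satisfies $h'(r)=\tanh(r/2)$ and $\max\{0,|r|-2\}\le h(r)\le|r|$. Take
$$H_j(u,x)=h(100R\sin u+x-y_j),\qquad(y_1,y_2,y_3)=(-R,R,50R).$$
Then A1 holds with $L=101R$, and $L_x=1$ gives $c=e^5$.

Write $\vartheta_a=100R\sin u_a$, with $|u_a|<\pi/2$. Call $\theta$ *trapped* if $\vartheta_1\in[-4R,4R]$ and $\vartheta_a\in[47R,53R]$ for all $a\ge2$. Start from a trapped point with $|s|\le1$ and all latent coordinates in $[-1,1]$.

**A trapped point is suboptimal.** We have $f_j\le Ce^{-|\vartheta-y_j|}$, and $f_j\ge1/C$ at $\vartheta=y_j$. Hence $\ell^\star\ge-C$. At a trapped point, component 1 is the closest to both $y_1$ and $y_2$, so
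$$3\ell(G_\theta)\le C-|\vartheta_1+R|-|\vartheta_1-R|\le C-2R .$$
Thus $\operatorname{gap}\ge R/2$ for large $R$.

**Latent variables and weights.** Each latent coordinate obeys $X_{k+1}=(1-\gamma)X_k+\gamma b_k+\sqrt{2\gamma}\,\xi_{k+1}$ with $|b_k|\le1$. It therefore differs by at most 1 from a centred Gaussian of variance at most 2. By a union bound, all latent coordinates stay in $[-R,R]$ up to step $e^R$, except with probability $6e^{2R-(R-1)^2/4}\le e^{-R}$. We work on this event.

The weights satisfy $|s_{k+1}|\le(1-2\gamma n)|s_k|+\gamma n\sqrt\beta$. Hence $|s_k|^2\le\beta$ for all $k$, and $W/\min_bw_b\le\beta(\beta+m)\le12e^{2R}$.

**Trapped points stay trapped.** The update of a location is
$$u_a\leftarrow u_a-\frac{100R\gamma\cos u_a}N\sum_{i,j}\alpha_a^{ij}\tanh\frac{\vartheta_a+X^i_j-y_j}2,\qquad\alpha^{ij}_a=\frac{w_ae^{-H_j(u_a,X^i_j)}}{\sum_bw_be^{-H_j(u_b,X^i_j)}}.$$
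It changes $\vartheta_a$ by less than 1. Call observations 1 and 2 *near* component 1, and observation 3 near the other components. At a trapped point, near pairs have $H_j\le6R$ and all other pairs have $H_j\ge45R-2$. The denominator of $\alpha_a^{ij}$ lies between $e^{-6R}\min_bw_b$ and $W$. Thus
$$\alpha^{ij}_a\ge\frac{w_a}We^{-6R}\ \text{ for near pairs},\qquad\alpha^{ij}_a\le12e^2\,\frac{w_a}We^{-37R}\ \text{ otherwise}.$$
If $\vartheta_a$ is within $R$ of an end of its interval, every near observation pushes it inwards with $|\tanh|\ge1/2$. These terms dominate the others, so $\vartheta_a$ moves inwards. From anywhere else in the interval, one step cannot leave it. The theorem follows by induction. ∎

### C.2. Proof of Theorem 9

In this proof constants may depend on $n$ and $m$. We take $H_j=-\log f_j(u)$, independent of $x$. Then $\boldsymbol\theta_t$ is itself a diffusion, reversible with respect to $\mu$, with Dirichlet form $\mathcal E/N$.

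Let $\psi:\Theta\to[0,1]$ be Lipschitz. Draw $\boldsymbol\theta_0$ from $\psi\mu/\mu(\psi)$ and the latent variables from $\varphi$. The spectral theorem gives $\mathbb E\psi(\boldsymbol\theta_t)\ge(\mu(\psi^2)-t\mathcal E(\psi)/N)/\mu(\psi)$. Hence
$$\mathbb P(\psi(\boldsymbol\theta_t)=0)\le\Big(1+\frac{t\|\nabla\psi\|_\infty^2}N\Big)\frac{\mu(0<\psi<1)}{\mu(\psi=1)}.\tag{19}$$
In both constructions $\psi$ does not depend on $N$ and $\mu(\psi=1)\ge e^{-C\beta}$. The initial relative entropy is therefore $O(\beta)$.

**(a)** Choose disjoint closed arcs $I_1,\dots,I_n,J_1,\dots,J_n$, and closed arcs $I_j'$ in the interior of $I_j$. Let $\delta_0=(2n)^{-n}$. Take $f_j\ge\delta_0$ smooth, equal to $\delta_0$ outside $I'_j\cup J_j$, with maximum 1 on $I'_j$ and maximum 6 on $J_j$. Then $\ell^\star\ge\log(6/n)$. Let $\psi=\prod_a\psi_a(u_a)$, where $\psi_a$ is a cutoff equal to 1 on $I_a'$ and supported in $I_a$.

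Where $\psi>0$ we have $\sum_j\int f_j\,dG_\theta\le2$. So $\ell(G_\theta)\le\log(2/n)$ and $\operatorname{gap}\ge\log3>1$.

Where $0<\psi<1$, some $u_a$ lies in $I_a\setminus I_a'$. Then $\int f_a\,dG_\theta=\delta_0$, and the other integrals are at most 1. Hence $\ell(G_\theta)\le-\log(2n)$.

On the other hand, consider weights close to $1/n$ and each $u_a$ close to the maximiser of $f_a$ in $I_a'$. On such a set, of volume independent of $N$, we have $\psi=1$ and $\Phi\le\ell^\star+\log n+\frac12\log2$. The ratio in (19) is thus $O(2^{-\beta/2})$, which proves (a).

**(b)** Let $\kappa=\beta^{-1/2}$. Define vectors $g^0,\dots,g^n\in\mathbb R^n$ by
$$g^0_j=1,\qquad g^i_j=1+\kappa+\tfrac12\big(\mathbf 1\{i=j\}-1/n\big)\quad(i\ge1).$$
Choose disjoint closed arcs $I_0,\dots,I_n$, and a closed arc $I_0'$ in the interior of $I_0$. Let $b:\mathbb T\to[0,1]$ be smooth, supported in $I_0'\cup I_1\cup\dots\cup I_n$, and equal to 1 on a subarc of each of these arcs. Set $f_j=\frac12+b\,(g^i_j-\frac12)$ on $I_i$, and $f_j=\frac12$ elsewhere. Then A1 holds uniformly in $N$. Mixing $g^1,\dots,g^n$ equally shows that $\ell^\star\ge\log(1+\kappa)$.

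Let $\phi:\mathbb T\to[0,1]$ be smooth, equal to 0 on $I_0'$ and to 1 outside $I_0$. Let $\psi$ be $n-\sum_a\phi(u_a)$, truncated to $[0,1]$.

*The gap where $\psi>0$.* Fewer than $n$ components lie outside $I_0$, so one of the arcs $I_1,\dots,I_n$ is empty. Put $p_i=G_\theta(I_i)$, $p=\sum_{i\ge1}p_i$ and $\bar p=G_\theta(\mathbb T\setminus I_0')$. Then
$$\int f_j\,dG_\theta\le1+e_j,\qquad e_j=\kappa p-\frac{\bar p-p}2+\frac{p_j-p/n}2 .$$
The average of the $e_j$ is at most $\kappa\bar p$. For the empty arc, $e_j\le-\bar p/(4n)$ once $\kappa\le1/(4n)$. We use $\log(1+e)\le e-e^2/2$ for this index and $\log(1+e)\le e$ for the others. This gives
$$\ell(G_\theta)\le\kappa\bar p-\frac{\bar p^2}{32n^3}\le\frac{16n^3}\beta-\frac{\bar p^2}{64n^3}.\tag{20}$$
For large $N$, therefore, $\operatorname{gap}\ge\kappa/2$ wherever $\psi>0$.

*The ratio in (19).* Write $w=W\bar w$ with $\bar w$ in the simplex. Apart from the constraint $\min_aw_a\ge\eta$, the measure $\mu$ is proportional to the product of a Gamma law for $W$, with shape $\beta+m$ and rate $\beta$, and the measure $e^{\beta\ell}d\bar w\,du$.

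Where $0<\psi<1$, at least $n$ components lie outside $I_0'$, and $\bar p$ is at least the sum of their normalised weights. Since $n\le m-1$, (20) bounds the product mass of this set by $C\beta^{-n/2}$.

Now consider the set where every component lies in the subarc of $I_0'$ on which $b=1$, every $\bar w_a\ge1/(2m)$, and $W\ge1/2$. There $\psi=1$, $\ell=0$, and the constraint holds for large $N$. Its product mass is at least $1/C$. The ratio in (19) is thus $O(\beta^{-n/2})$, which proves the probability bound.

*The invariant measure.* Take a maximiser $G^\star$ with at most $n$ atoms, and pad it to $m$ components with zero weights. Increase each weight by an amount in $[1/\beta,2/\beta]$ and move each location by at most $1/\beta$. On the resulting set $\Phi\le C/\beta$, so $Z_\beta\ge\beta^{-C}$. Inequality (15) with $\rho=\mu$ gives $\mu(\operatorname{gap})=O(\log N/N)$. ∎
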